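\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\half}{\tfrac12}

\begin{document}
\title{Cut-and-Choose Redistricting When the Cutter\\ Cannot Predict the Vote}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Tucker-Foltz's cut-and-choose mechanism, one party draws $D$ districts, the other names the vote share needed to win a district, and undecided seats go to a coin flip. The outcome is proportional when the cutter can sort individual voters by party. This paper asks what a minority cutter gets when it knows less, in a two-party model with mixed neighborhoods and no constraints on district shapes. If it knows each neighborhood's vote share, every equilibrium gives both parties exactly their geometric targets in expectation. If the chooser moves after a small, symmetric, unimodal statewide swing, then under an explicit condition on the forecast the cutter loses less than half a seat in expectation. Equilibrium then forces the contested districts to have evenly spaced vote shares as $D$ grows. If the cutter knows only the ranking of the neighborhoods, a single map keeps it within $(e^{-1/2}-\half)D+\half$ seats of its target in every election in which it is the minority. No map improves this bound by more than one seat.
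\end{abstract}

\section{Introduction}

An electoral map in the United States normally stays in force for ten years. Its authors know how neighborhoods have voted in the past. They cannot separate the two parties' supporters within a neighborhood, and they do not know how opinion will move before the next census. A procedure for preventing gerrymandering has to work under both limitations.

The mechanism of Tucker-Foltz \cite{TF} was analyzed under neither. One party, the cutter, draws the map. The other, the chooser, then sets the threshold of support needed to win a district, and a fair coin decides each district in which nobody clears it. In equilibrium the expected seats are proportional to the votes, up to rounding. However, unless the state is nearly tied, the equilibrium maps contain unanimous districts, and \cite{TF} observes that a few misplaced voters can wipe out the advantage of a cutter with a statewide majority.

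This paper asks what becomes of the mechanism when the cutter cannot predict the vote, and the chooser may even wait until the ballots are counted. Provided that the \emph{minority} cuts, there is a precise answer at each of three levels of information. A cutter who knows only the vote shares of neighborhoods wins exactly half as many seats as its best gerrymander would give it. The mechanism thus implements the \emph{geometric target}, a standard of fairness that appears nowhere in its rules. A cutter who also faces a small random swing can, for an explicitly described class of states, keep this payoff on average. It can do so only by drawing a map whose seats respond linearly to the swing. Finally, a cutter who knows only the ranking of the neighborhoods falls short of its target by an $e^{-1/2}-\half\approx 0.1065$ fraction of the legislature in the worst case, up to half a seat.

\subsection{Related literature}

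The geometric target of a party, introduced by Landau and Su \cite{LS}, is the average of its seat totals under its best and worst maps. When individual voters can be sorted, it agrees with proportionality up to rounding, and De Silva et al.\ \cite{DS} show that the Landau--Reid--Yershov protocol comes within two seats of it. Benad\`e, Procaccia, and Tucker-Foltz \cite{BPT} introduce the state-cutting model, in which every location has a mixed population. They compute the best and worst maps, and prove that both parties' targets, rounded down, can be met at once, even when the parties use different data. Their protocol serves as an existence proof, and each party's guarantee refers to the one data set it reports. The present paper uses a fractional version of their model. It obtains the target as the value of a game, and gives a guarantee that holds across all elections with a given ranking.

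The protocols of \cite{PPY} and \cite{MV} are analyzed with known votes. Bierbrauer and Polborn \cite{BP} design a competitive procedure with a different goal, namely that the winner of the popular vote should control the legislature.

Uncertainty is better understood when the map-maker has no opponent. Kolotilin and Wolitzky \cite{KW} treat that problem as one of Bayesian persuasion. Under a unimodal uniform swing, the optimal map pools the favorable districts at one common vote share \cite{GP,KW}. Theorem~\ref{thm:swing} shows that a chooser can force these districts apart. Uniform distributions are familiar optimal strategies against an adversary constrained only by a mean \cite{My,SG}. The chooser is more restricted, and without a swing many other maps are optimal. The proof couples two uniform variables so that their average has a given unimodal law. Such couplings are studied by Mao, Wang, and Wang \cite{MWW}, and the one used here comes from Archimedes' theorem, as in Perlman and Wellner \cite{PW}.

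The formulation of Theorem~\ref{thm:rank}, as additive regret under ordinal information, is borrowed from Babichenko, Talgam-Cohen, Xu, and Zabarnyi \cite{BTXZ}. Read as a statement about a continuum of districts, their persuasion theorem says that an unopposed gerrymanderer who knows only the ranking loses at most a $1/e$ fraction of the seats. A chooser can at worst turn wins into coin flips, so this gives a bound of $1/(2e)\approx0.184$ for the present problem. The sharp constant requires a different map, which also controls the margins of the districts that the cutter loses.

\subsection{Outline of paper}

Section~\ref{sec:model} gives the model, the three theorems, and an example. Section~\ref{sec:proofs} reduces the chooser's move to a pairing condition and uses it to prove the theorems. Section~\ref{sec:ext} discusses majority cutters, abstention, and what remains open.

\section{Threshold Elections with Mixed Neighborhoods}\label{sec:model}

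\subsection{Setting}

The state is the interval $[0,1]$, with uniform population. There are two parties, $A$ and $B$, and each maximizes its expected number of seats. An \emph{election} is a nonincreasing function $p:[0,1]\to[0,1]$, where $p(z)$ is the share of the vote that $A$ receives at location $z$. The locations are thus ranked from most to least favorable to $A$. Call $A$ the \emph{minority} if its statewide share $v_A=\int_0^1p$ is at most $\half$.

A \emph{map} is a list of measurable functions $w_1,\dots,w_D\ge0$ with $\sum_iw_i=1$ and $\int_0^1 w_i=1/D$. District $i$ contains a $w_i(z)$ fraction of location $z$, so $A$'s share in it is
\[
x_i=D\int_0^1w_i(z)p(z)\,dz .
\]
For a state made of finitely many homogeneous precincts, this just means that precincts may be split. Shapes are unrestricted. The setting of \cite{TF}, with a continuum of voters, is the case $p=\ind_{[0,v_A]}$.

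Define
\[
\bar p(q)=\frac1q\int_0^qp(z)\,dz,\qquad \mu(p)=\max\{q\in(0,1]:\bar p(q)\ge\half\},
\]
with $\mu(p)=0$ if there is no such $q$. Since $p$ is nonincreasing,
\begin{equation}\label{eq:top}
\text{the average share of $A$ in any $j$ districts is at most }\bar p(j/D).
\end{equation}
Equality is attained by cutting $[0,j/D]$ into $j$ identical districts.

In computing best and worst maps, follow \cite{BPT} in awarding ties to the map-maker. Then $A$'s best map wins $\lfloor\mu(p)D\rfloor$ seats. If $A$ is the minority, its worst map consists of $D$ identical districts and wins none. The geometric target of a minority party $A$ is therefore
\[
T(p)=\half\lfloor\mu(p)D\rfloor,
\]
and that of $B$ is $D-T(p)$.

\subsection{Statement of main results}

The rules are those of \cite{TF}, with the election revealed between the two moves.
\begin{enumerate}
\item Party $A$ draws a map.
\item Party $B$ sees the shares $x_1,\dots,x_D$ and picks $m\in[\half,1)$.
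\item A party whose share in a district exceeds $m$ wins that district. Each remaining district is decided by a fair coin.
\end{enumerate}
The theorems differ in what $A$ knows at step 1. In the first, it knows $p$.

\begin{theorem}\label{thm:known}
Suppose that $A$ knows $p$ and is the minority. In every subgame-perfect equilibrium, $A$ wins exactly $T(p)$ seats in expectation. There is an equilibrium in which $B$ picks $m=\half$. If $p>\half$ on a set of positive measure, this equilibrium can be chosen so that at most one district is decided by a coin.
\end{theorem}

For $p=\ind_{[0,v_A]}$ one has $\mu=2v_A$, which recovers the rounded proportionality of \cite{TF} for a minority cutter.

Next, suppose that $A$ has only a \emph{forecast} $p$, and the election is $p+s$ for a random swing $s$ of known distribution. Write $\mu=\mu(p)$ and $t=\half-p(\mu)$. The \emph{swing assumptions} are:
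\begin{itemize}
\item $s$ has a density that is symmetric about $0$ and unimodal, with support $[-\sigma,\sigma]$;
\item $0<\mu<1$, $0<\sigma<t$, and $\sigma<p<1-\sigma$.
\end{itemize}
With $\mu^+=\mu(1+\sigma/t)$, the \emph{tangent condition} is
\begin{equation}\label{eq:tan}
\mu^+\le1\qquad\text{and}\qquad\bar p(q)\ge\half+t\Big(1-\frac q\mu\Big)\quad\text{for }0<q\le\mu^+ .
\end{equation}
If $p$ is continuous at $\mu$, the right side is the tangent to $\bar p$ at $\mu$. Since $\bar p(q)=\int_0^1p(qz)\,dz$, the condition holds whenever $p$ is convex and $\mu^+\le1$.

\begin{theorem}\label{thm:swing}
Under the swing assumptions, let $V_D$ be $A$'s expected number of seats in equilibrium.
\begin{enumerate}
\item[(a)] If \eqref{eq:tan} holds, then $\half(\mu D-1)<V_D\le\half\mu D$. Moreover, take any equilibrium map for each $D$, with forecast shares $x_1\ge\dots\ge x_D$. As $D\to\infty$,
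\[
x_{\lceil zD\rceil}\longrightarrow\half+t-\frac{2t}{\mu}\,z\qquad(0<z<\mu).
\]
For every $s\in(-\sigma,\sigma)$, $A$'s expected fraction of the seats tends to $\frac\mu2(1+s/t)$, both under $B$'s best reply and under $m=\half$.
\item[(b)] If \eqref{eq:tan} fails, then $\limsup_{D\to\infty}V_D/D<\mu/2$.
\end{enumerate}
\end{theorem}

In case (a), an arbitrarily small swing selects one limiting profile for the $\mu D$ contested districts, and this profile does not depend on the distribution of the swing. It also leaves $B$ with asymptotically nothing to gain by departing from majority rule.

Finally, suppose that $A$ knows only the ranking. The \emph{shortfall} of a map in an election $p$ is $T(p)$ minus $A$'s expected seats after $B$'s best reply.

\begin{theorem}\label{thm:rank}
Let $\varepsilon=e^{-1/2}-\half=0.1065\ldots$, and let $D\ge1$.
\begin{enumerate}
\item[(a)] There is a single map whose shortfall is at most $\varepsilon D+\half$ in every election in which $A$ is the minority.
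\item[(b)] Every map, and every lottery over maps, has expected shortfall at least $\varepsilon D-\half$ in some election in which $A$ is the minority. It suffices to consider uniform shifts of one fixed two-valued election.
\end{enumerate}
\end{theorem}

Part (a) allows arbitrary changes of opinion that preserve the ranking and leave $A$ in the minority. In all these elections $B$ receives at least its own target in expectation, by Lemma~\ref{lem:pair} below.

\subsection{An example of how a swing separates the equilibria}

Let $D=10$. Suppose that $A$ is forecast to receive $70\%$ of the vote in four tenths of the state, and $30\%$ in the rest. Then $v_A=0.46$, $\mu=0.8$, $t=0.2$, and $T(p)=4$. Condition \eqref{eq:tan} holds for $\sigma\le0.05$. The table gives $A$'s expected seats after $B$'s best reply, for three maps and three swings.

\begin{center}
\begin{tabular}{llccc}
Map & Forecast shares (\%) & $s=-2.5\%$ & $s=0$ & $s=2.5\%$\\ \hline
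Safe & $70$ four times, $30$ six times & 2 & 4 & 4\\
Competitive & $50$ eight times, $30$ twice & 0 & 4 & 4\\
Evenly spaced & $67.5,\,62.5,\dots,32.5$, and $30$ twice & 3.5 & 4 & 4.5\\ \hline
Target $T(p+s)$ & & 3.5 & 4 & 4.5
\end{tabular}
\end{center}

Without a swing all three maps are equilibria. The first two are the analogues of the two extremes described in \cite{TF}. After a swing against $A$, its safe districts stand at $67.5\%$, while $B$ holds its own with $72.5\%$. A threshold of $70\%$ then turns all of $A$'s wins into coin flips and leaves $B$'s untouched. The evenly spaced map resists this, because a shifted arithmetic progression still offsets each narrow loss with a comparable win.

\section{The Value of the Cutter's Information}\label{sec:proofs}

\subsection{Pairing districts}

Party $A$ wins a district of share $y$ with probability
\[
f_m(y)=\half\ind[y>m]+\half\ind[y\ge1-m].
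\]
Its payoff after $B$'s best reply is $U(x)=\min_m\sum_if_m(x_i)$. This is a multiple of $\half$, and it is nondecreasing in each $x_i$.

\begin{lemma}\label{lem:pair}
Let $1\le j\le D$.
\begin{enumerate}
\item[(a)] If $x_i+x_{j+1-i}\ge1$ for all $i\le j$, then $U(x)\ge j/2$.
\item[(b)] If $x_1\ge\dots\ge x_D$, the converse of (a) holds.
\item[(c)] If $x$ arises from an election $p$ with $v_A\le\half$, or with $p<1$ everywhere, then $U(x)\le\half\lfloor\mu(p)D\rfloor$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Each $f_m$ is nondecreasing and satisfies $f_m(y)+f_m(1-y)=1$. Hence $f_m(x_i)+f_m(x_{j+1-i})\ge1$. Sum over $i\le j$.

(b) Suppose that $x_i+x_{j+1-i}<1$, where $i\le j+1-i$. Set $m=\max(x_i,\half)<1$. At most $i-1$ shares exceed $m$. Also $x_{j+1-i}$ is less than both $1-x_i$ and $\half$, so at most $j-i$ shares are at least $1-m$. Thus $U(x)\le(j-1)/2$.

(c) First we show that $U(x)\le D/2$. If $p<1$, take $m=\max(\half,\max_ix_i)$. If $v_A\le\half$, use the averaging identity of \cite{TF}: for uniformly random $m$ one has $\E f_m(y)=y$, so $U(x)\le v_AD$. Now let $j=2U(x)$. If $j\geq1$, then by (b) the $j$ largest shares average at least $\half$. By \eqref{eq:top}, $j\le\mu(p)D$.
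\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:known}]
Let $G=\lfloor\mu(p)D\rfloor$. By Lemma~\ref{lem:pair}(c), no map earns more than $G/2$. By the intermediate value theorem, there is a $\lambda\in[0,1]$ for which
\[
w=\lambda\ind_{[0,G/D]}+(1-\lambda)\,G/D
\]
satisfies $\int wp=G/(2D)$. Note that $\int w=G/D$. Divide $w$ into $G$ identical districts, which are tied, and divide $1-w$ into $D-G$ identical districts. If $G<D$ then $v_A<\half$, so $A$'s share in the latter districts is below $\half$. By Lemma~\ref{lem:pair}(a) this map earns at least $G/2$, which is therefore the value of this constant-sum game. The reply $m=\half$ gives $A$ exactly $G/2$, so it is optimal.

Suppose that $p>\half$ on a set of positive measure. Then $p>\half$ near $0$, so each tied district contains positive population where $p>\half$, and hence also where $p<\half$. For each $i<G+1-i$, trade equal small amounts of these two kinds of population between districts $i$ and $G+1-i$. Their shares become $\half\pm\eta$ for some $\eta>0$. Both payoff computations are unchanged, and at most one tie remains.
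\end{proof}

\subsection{Characterizing equilibria under a random swing}

In this subsection the swing assumptions are in force, and $x$ denotes the vector of forecast shares. The set of attainable $x$ is compact, by weak-$*$ compactness of the set of maps. By Lemma~\ref{lem:pair}, $U(x+s)$ is upper semicontinuous on this set. Hence $\E\,U(x+s)$ attains its maximum $V_D$, and equilibria exist.

Describe a map by the following version of the districting function of \cite{TF}:
\[
g_D(y)=\frac1D\,\#\{i:x_i>\half+y\}.
\]

\begin{lemma}\label{lem:rigid}
Every map satisfies $\E\,U(x+s)\le\mu D/2$. If $\E\,U(x+s)/D\to\mu/2$ along a sequence of maps, then along that sequence
\[
g_D(y)\to\frac{\mu(t-y)}{2t}\quad(|y|<t),\qquad\frac{U(x+s)}D\to\frac\mu2\Big(1+\frac st\Big)\quad(|s|<\sigma).
\]
\end{lemma}

\begin{proof}
\emph{The bound.} Let $|d|<\half$, and suppose that $g_D$ is continuous at $-s\pm d$. The threshold $m=\half+|d|$ gives
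\begin{equation}\label{eq:mid}
\frac{U(x+s)}D\le\half\big[g_D(-s+d)+g_D(-s-d)\big].
\end{equation}
We choose $d$ at random so that both arguments are uniform on $[-t,t]$.

Let $Z=(Z_1,Z_2,Z_3)$ be uniform on the unit sphere in $\mathbb R^3$. By Archimedes' theorem, its projection on any unit vector is uniform on $[-1,1]$. By Khinchin's theorem \cite[Section V.9]{Fe}, a symmetric unimodal density is a mixture of centered uniform densities. So we may write $s=\rho Z_1$, where $\rho\in(0,\sigma]$ is independent of $Z$. Put
\[
d=\sqrt{t^2-\rho^2}\;Z_2,\qquad\alpha=-s+d,\qquad\beta=-s-d .
\]
Then $|d|<t<\half$. Given $\rho$, each of $\alpha$ and $\beta$ is the inner product of $Z$ with a vector of length $t$, so each is uniform on $[-t,t]$.

Since $0<\mu<1$, we have $\bar p(\mu)=\half$. Jensen's inequality within each district gives
\begin{equation}\label{eq:budget}
\int_{-t}^\infty g_D=\frac1D\sum_i\big(x_i-p(\mu)\big)^+\le\int_0^1\big(p-p(\mu)\big)^+=\mu t.
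\end{equation}
Taking expectations in \eqref{eq:mid} now yields $\E\,U(x+s)/D\le\frac1{2t}\int_{-t}^tg_D\le\mu/2$.

\emph{Every limit is affine.} Suppose that $\E\,U(x+s)/D\to\mu/2$. By Helly's selection theorem, any subsequence has a further subsequence on which $g_D$ converges pointwise to a nonincreasing function $g\ge0$. Along it, let $W(s)=\limsup U(x+s)/D$, which is nondecreasing in $s$. By \eqref{eq:mid},
\begin{equation}\label{eq:midlim}
2W(s)\le g(-s+d)+g(-s-d)
\end{equation}
whenever $|d|<\half$ and $-s\pm d$ avoid the countably many jumps of the functions $g_D$. Fatou's lemma, \eqref{eq:midlim} and \eqref{eq:budget} give
\[
\frac\mu2\le\E\,W(s)\le\frac1{2t}\int_{-t}^tg\le\frac1{2t}\int_{-t}^\infty g\le\frac\mu2 .
\]
Equality holds throughout. So $g$ vanishes on $(t,\infty)$, its average on $(-t,t)$ is $\mu/2$, and almost surely
\begin{equation}\label{eq:jensen}
g(\alpha)+g(\beta)=2W\big(-\tfrac{\alpha+\beta}2\big).
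\end{equation}

Fix a value of $\rho$ for which \eqref{eq:jensen} has conditional probability one. Given this value, $(\alpha,\beta)$ is an invertible linear image of $(Z_1,Z_2)$. It therefore has a positive density on the interior $\Omega$ of an ellipse, and $\Omega$ projects onto $(-t,t)$ in the first coordinate. Thus \eqref{eq:jensen} holds almost everywhere on $\Omega$. Apply $\partial_\alpha(\partial_\alpha-\partial_\beta)$ in the sense of distributions. This annihilates functions of $\beta$ and functions of $\alpha+\beta$, leaving $g''(\alpha)=0$ on $\Omega$. Hence $g$ agrees almost everywhere on $(-t,t)$ with an affine function, and by monotonicity it agrees everywhere there.

Equation \eqref{eq:jensen} now gives $W(s)=g(-s)$ for almost every $s\in(-\sigma,\sigma)$. Since $W$ is monotone, this holds for every such $s$.

\emph{Identifying the line.} Fix $s\in(-\sigma,0)$, and let $d$ decrease to $t+s$ through admissible values in \eqref{eq:midlim}. The term $g(-s+d)$ is zero, and $-s-d$ tends to $-2s-t\in(-t,t)$. So $2g(-s)\le g(-2s-t)$. Since $g$ is affine, $2g(-s)=g(-2s-t)+g(t^-)$. Therefore $g(t^-)=0$, and the average value $\mu/2$ forces $g(y)=\mu(t-y)/(2t)$.

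The initial subsequence was arbitrary. Applying the argument to any subsequence on which $g_D(y)$ or $U(x+s)/D$ converges shows that each has only the stated limit point.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:swing}]
(a) Let $J=\lfloor\mu^+D\rfloor\le D$. For $i\le J$, let $y_i$ be the average of $p$ on $[\frac{i-1}D,\frac iD]$, and let
\[
\ell_i=\half+t-\frac{(2i-1)t}{\mu D}.
\]
Both sequences are nonincreasing. For $j\le J$, condition \eqref{eq:tan} gives
\[
\sum_{i\le j}\ell_i=j\Big(\half+t-\frac{tj}{\mu D}\Big)\le j\,\bar p(j/D)=\sum_{i\le j}y_i .
\]
For nonincreasing vectors, such partial-sum inequalities imply that $Ky\ge\ell$ coordinatewise for some doubly stochastic matrix $K$ \cite[2.B.2 and 5.A.9]{MOA}. Give district $i\le J$ a $K_{ik}$ fraction of the $k$th interval, and divide the rest of the state arbitrarily. Then $x_i\ge\ell_i$ for $i\le J$.

At swing $s$, take $j=\lfloor\mu D(1+s/t)\rfloor\le J$. For all $i\le j$,
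\[
(x_i+s)+(x_{j+1-i}+s)\ge1+2t+2s-\frac{2tj}{\mu D}\ge1 .
\]
By Lemma~\ref{lem:pair}(a), $U(x+s)\ge j/2$. As $\E s=0$, it follows that $V_D>\half(\mu D-1)$.

Lemma~\ref{lem:rigid} supplies the upper bound on $V_D$, and its limits apply to every sequence of equilibrium maps. Inverting the limit of $g_D$ gives the limit of $x_{\lceil zD\rceil}$. Under $m=\half$, $A$'s expected fraction of the seats lies between $g_D(-s)$ and $g_D(-s-\eta)$ for every $\eta>0$. So it too tends to $\frac\mu2(1+s/t)$.

(b) Suppose that $V_D/D\to\mu/2$ along some subsequence. We derive \eqref{eq:tan}. By Lemma~\ref{lem:rigid}, the sorted equilibrium shares converge as in (a). For $q\le\mu$, the average of the top $\lfloor qD\rfloor$ shares therefore tends to $\half+t(1-q/\mu)$. By \eqref{eq:top}, this is at most $\bar p(q)$.

For $\mu<q<\mu^+$, write $q=\mu(1+s/t)$ with $0<s<\sigma$. Lemma~\ref{lem:rigid} gives $2U(x+s)/D\to q$, so Lemma~\ref{lem:pair}(c) gives $q\le\mu(p+s)$. That is, $q\le1$ and $\bar p(q)\ge\half-s=\half+t(1-q/\mu)$. The case $q=\mu^+$ follows by continuity.
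\end{proof}

\subsection{A map drawn from the ranking alone}

Let $\delta=2\varepsilon=2e^{-1/2}-1$, so that $0.213<\delta<0.214$. The constant comes from the following calculation. For $\half\le v\le1$,
\begin{equation}\label{eq:const}
\int_0^1\min\Big(1,\frac{2v}{1+\alpha}\Big)d\alpha=2v-1-2v\ln v\le v+\delta,
\end{equation}
with equality at $v=e^{-1/2}$, where the concave function $v-1-2v\ln v$ has its maximum.

\begin{proof}[Proof of Theorem~\ref{thm:rank}(b)]
Let $v=e^{-1/2}$. For $c\in[v,1]$, consider the election
\[
p_c=\half+\tfrac14\big(\ind_{[0,v]}-c\big).
\]
Party $A$ is the minority, and $\mu(p_c)=v/c$. Draw $\alpha$ uniformly from $[0,1]$ and set $c=\max(v,\frac{1+\alpha}2)$. By \eqref{eq:const}, $\E\,\mu(p_c)=v+\delta$. Hence $\E\,T(p_c)\ge\half((v+\delta)D-1)$.

Fix a map. Let $\phi_i$ be the fraction of district $i$ that lies in $[0,v]$, so that $\sum_i\phi_i=vD$ and $x_i=\half+\frac14(\phi_i-c)$. Let $B$ pick $m=\half+\frac14(1-c)$. Then $A$ wins no district outright. It gets a coin flip in district $i$ only if $\phi_i\ge2c-1\ge\alpha$, an event of probability at most $\phi_i$. So $A$ expects at most $vD/2$ seats, and the expected shortfall is at least $\half(\delta D-1)$.

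The distribution of $c$ does not depend on the map, so the same holds for any lottery over maps. Some value of $c$ yields at least the average shortfall.
\end{proof}

For part (a), we construct a map such that, in every election,
\begin{equation}\label{eq:goal}
x_i+x_{j+1-i}\ge2\,\bar p\big(j/D+\delta\big)\qquad\text{whenever }1\le i\le j\text{ and }j/D+\delta\le1 .
\end{equation}
These inequalities are linear in $p$, so it is enough to treat the elections $\ind_{[0,v]}$. We first find suitable shares for each $v$ separately, and then show that one map supplies them for all $v$ at once.

For $v\in(0,1]$ and $\alpha\in[0,1]$, let $M_v(\alpha)=\min(1,v/\alpha)$, with $M_v(0)=1$. Define
\[
P_v(\alpha)=\begin{cases}\dfrac34-\dfrac\alpha{4v}-\dfrac\delta2&\alpha\le2v,\\[8pt]\dfrac v{2\alpha}-\dfrac\delta2&\alpha\ge2v,\end{cases}
\qquad Q_v(\alpha)=M_v\Big(\frac{1+\alpha}2\Big)-\delta,\qquad S_v=\max(P_v,Q_v,0).
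\]
Here $S_v(\alpha)$ is the intended fraction of districts with share at least $\alpha$. The term $Q_v$ answers the chooser's strategy in the proof of part (b), and $P_v$ answers lower thresholds.

All three functions are nonincreasing in $\alpha$, and continuous and nondecreasing in $v$. The function $P_v$ is convex, since its slope rises from $-\frac1{4v}$ to $-\frac1{8v}$ at $\alpha=2v$. Also
\begin{equation}\label{eq:major}
2P_v\ge M_v-\delta,
\end{equation}
because $\frac32-\frac y2\ge\min(1,1/y)$ for $0<y\le2$. The next lemma says that $A$ has enough voters to afford $S_v$.

\begin{lemma}\label{lem:cost}
For every $v\in(0,1]$, the integral $I(v)=\int_0^1S_v(\alpha)\,d\alpha$ is at most $v$.
\end{lemma}

\begin{proof}
Drop the subscript $v$. If $v\le\half$, then \eqref{eq:major} and convexity give
\begin{equation}\label{eq:gap}
Q(\alpha)\le2P\big(\tfrac{1+\alpha}2\big)\le P(\alpha)+P(1)=P(\alpha)+\tfrac{v-\delta}2 .
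\end{equation}

\emph{Case 1: $v\le\delta$.} By \eqref{eq:gap}, $S=\max(P,0)$. The zero of $P$ is at $v/\delta\in[2v,1]$. Integrating gives $I(v)=\frac v2\big(1+\ln\frac1{2\delta}\big)$, which is less than $v$ because $2\delta>1/e$.

\emph{Case 2: $\delta\le v\le0.42$.} Here $P\ge0$, and $\int_0^1P=v+\frac v2\ln\frac1{2v}-\frac\delta2$. The function $Q-P$ is convex on $[0,2v]$. Its values at $0$ and $v$ are
\[
2v-\tfrac34-\tfrac\delta2<0\qquad\text{and}\qquad\tfrac{2v}{1+v}-\half-\tfrac\delta2<0 .
\]
So $(Q-P)^+$ vanishes on $[0,v]$. By \eqref{eq:gap} it is at most $\frac{v-\delta}2$ everywhere, and on $[v,2v]$ it lies below the chord from $0$ to $\frac{v-\delta}2$. Its integral is thus at most $\frac{v-\delta}2(1-\frac{3v}2)$. Next,
\[
v\ln\tfrac1{2v}=v\ln\tfrac53+v\ln\tfrac{0.3}v\le0.52v+(0.3-v).
\]
Combining these estimates,
\begin{align*}
2\big(I(v)-v\big)&\le v\ln\tfrac1{2v}-\delta+(v-\delta)\big(1-\tfrac{3v}2\big)\\
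&\le0.3-2\delta+0.85v-1.5v^2\le0.3-2\delta+\tfrac{0.85^2}6<0 .
\end{align*}

\emph{Case 3: $v\ge0.45$.} We claim that $S=Q$. Note first that $Q\ge v-\delta>\frac14-\frac\delta2>0$, which settles $\alpha\ge2v$. For $\alpha\le2v$ we have $1-\delta>P(\alpha)$. The arithmetic--geometric mean inequality also gives
\[
\frac{2v}{1+\alpha}-\delta-P(\alpha)=\frac{2v}{1+\alpha}+\frac{1+\alpha}{4v}-\frac1{4v}-\frac34-\frac\delta2\ge\sqrt2-\frac59-\frac34-\frac\delta2>0 .
\]
This proves the claim. If $v\le\half$, then $I(v)=2v\ln2-\delta<v$. If $v\ge\half$, then $I(v)\le v$ by \eqref{eq:const}.

\emph{Case 4: $0.42\le v\le0.45$.} By monotonicity and Case 3, $I(v)\le I(0.45)=0.9\ln2-\delta<0.42\le v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rank}(a)]
\emph{Step 1: shares for a single $v$.} For $a>0$, let $\xi_v(a)$ be the length of the interval $\{\alpha\in[0,1]:S_v(\alpha)\ge a\}$. We claim that if $a,b>0$ and $q=a+b+\delta\le1$, then
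\begin{equation}\label{eq:xi}
\xi_v(a)+\xi_v(b)\ge2\min(1,v/q).
\end{equation}
If not, choose $\alpha>\xi_v(a)$ and $\beta>\xi_v(b)$ with $c=\frac{\alpha+\beta}2<\min(1,v/q)$. Then $M_v(c)-\delta\ge q-\delta=a+b$. By symmetry assume $\alpha\le\beta$, so that $\alpha<1$ and $S_v(\alpha)<a$. If $\beta\le1$, then also $S_v(\beta)<b$, and
\[
a+b>P_v(\alpha)+P_v(\beta)\ge2P_v(c)\ge M_v(c)-\delta .
\]
If $\beta>1$, then $\frac{1+\alpha}2<c$, so $a>Q_v(\alpha)\ge M_v(c)-\delta$. Both are contradictions, and \eqref{eq:xi} follows.

Set $r_i(0)=0$ and $r_i(v)=D\int_{(i-1)/D}^{i/D}\xi_v(a)\,da\in[0,1]$. Integrating \eqref{eq:xi} over $a\in(\frac{i-1}D,\frac iD)$, with $b=j/D-a$, gives
\begin{equation}\label{eq:r}
r_i(v)+r_{j+1-i}(v)\ge2\min(1,v/q)\qquad\text{for }1\le i\le j\text{ and }q=j/D+\delta\le1 .
\end{equation}

\emph{Step 2: one map for all $v$.} The functions $r_i$ are nondecreasing, and their average is $I(v)$. This average is continuous, and by Lemma~\ref{lem:cost} it tends to $0$ with $v$. Hence $r=(r_1,\dots,r_D)$ is a continuous, coordinatewise nondecreasing path in $[0,1]^D$ that starts at the origin. Extend it by the segment from $r(1)$ to $(1,\dots,1)$.

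The points of the extended path are totally ordered. So for each $z\in[0,1]$ it has exactly one point $R(z)$ whose coordinates average to $z$. Since $I(z)\le z$, we have $R(z)\ge r(z)$. The coordinates $R_i$ are nondecreasing and sum to $Dz$, so they are Lipschitz. Define
\[
w_i=R_i'/D .
\]
Then $w_i\ge0$ and $\sum_iw_i=1$ almost everywhere, and $\int_0^1w_i=1/D$. This is the required map.

\emph{Step 3: arbitrary elections.} Given an election $p$, let $v(\lambda)$ be the length of the initial interval $\{z:p(z)>\lambda\}$. Then $p=\int_0^1\ind_{[0,v(\lambda)]}\,d\lambda$ almost everywhere, so
\[
x_i=\int_0^1R_i(v(\lambda))\,d\lambda,\qquad\bar p(q)=\int_0^1\min\big(1,v(\lambda)/q\big)\,d\lambda .
\]
Since $R\ge r$, integrating \eqref{eq:r} proves \eqref{eq:goal}.

Finally, let $j=\lfloor(\mu(p)-\delta)D\rfloor$. If $j\ge1$, then $j/D+\delta\le\mu(p)$, so the right side of \eqref{eq:goal} is at least $1$. Lemma~\ref{lem:pair}(a) gives $U(x)\ge j/2$, which also holds trivially if $j\le0$. The shortfall is therefore at most $\half(\mu(p)D-j)\le\half(\delta D+1)=\varepsilon D+\half$.
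\end{proof}

\section{Extensions}\label{sec:ext}

The theorems assume a minority cutter, full turnout, and unrestricted shapes. This section examines these assumptions and notes what is left open.

\textbf{A majority cutter.} Suppose that $A$ knows $p$, with $v_A>\half$ and $p<1$. By Lemma~\ref{lem:pair}, the value of the game is exactly $D/2$, as anticipated in \cite{TF}. No change to steps 2 and 3 that looks only at district totals can restore the geometric target for $D\ge2$. To see this, compare the elections $p\equiv0.6$ and $p=\ind_{[0,0.6]}$. Party $A$'s target is $D$ in the first and $D-\half\lfloor0.8D\rfloor$ in the second. By drawing identical districts in the second state, $A$ reproduces the only district totals possible in the first, and so does at least as well.

\textbf{Abstaining voters.} The treatment of non-voters is left open in \cite{TF}. One solution is to count each non-voter as half a vote for each party. This does not change which party leads in any district, so the best and worst maps are unaffected. The threshold becomes a required lead, measured in votes. All three theorems then apply to the resulting function $p$.

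\textbf{Other election rules.} The cutter's guarantees rest on Lemma~\ref{lem:pair}(a), which uses only that $f_m$ is nondecreasing and that $f_m(y)+f_m(1-y)=1$. They therefore survive if $B$ may impose any monotone rule that treats the parties alike and is the same in every district. In particular, they survive symmetric noise that has the same distribution in each district and is realized after $B$ moves.

\textbf{Open questions.} When the tangent condition fails, Theorem~\ref{thm:swing} shows that the swing costs a positive fraction of the seats, but it does not identify that fraction or the optimal map. Geometry is also unresolved. Restricting the admissible shapes can only lower the cutter's payoff, but it changes the geometric target too, and the maps constructed here may mix distant locations. It would be useful to know which shape constraints preserve Theorem~\ref{thm:known}, at least approximately.

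\end{document}
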